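# CODIMENSION OF TARGETS AND TOPOLOGICAL TRANSVERSALITY FOR EVOLUTION INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich's necessary optimality conditions for evolution inclusions with finitely many Lipschitzian endpoint constraints contain a transversality inclusion in which each equality enters separately, through the nonconvex set $\partial\varphi\cup\partial(-\varphi)$. We ask what the nondegeneracy of this inclusion implies about the target. In reflexive spaces, for arbitrary Lipschitzian data with $r$ equalities, it forces every linear subspace tangent to the target near the reference point to have codimension exactly $r$. If the equalities are directionally differentiable, a relatively open dense part of the target near this point is a Lipschitz manifold of codimension $r$. Neither conclusion follows from metric regularity. We also show that this transversality inclusion holds for every Boltyanskii tent of the reachable set, provided that the equalities have directionally differentiable directional derivatives, or that their zero set has a piecewise convex or semialgebraic tangent set. Under either proviso, we obtain a maximum principle in separable reflexive spaces for Lipschitzian dynamics differentiable only along the optimal arc. In this setting, transversality in terms of the limiting normal cone is false.

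**Key words.** evolution inclusions, endpoint constraints, limiting subdifferential, constraint qualifications, codimension, Brouwer degree, tents, maximum principle

**AMS subject classification.** 49J52, 49J53, 49K21, 49K27, 90C30

## 1 Introduction

We study the endpoint constraints of the following *Mayer problem* $(P)$ in a Banach space $X$: minimize $\varphi_0(x(b))$ over the solutions to the evolution inclusion

$$\dot x(t)\in F(x(t))\ \text{ a.e. } t\in[a,b],\qquad x(a)=x_0, \tag{1.1}$$

whose endpoints lie in the *target* $\Omega$ defined by the Lipschitzian constraints

$$\varphi_i(x)\le 0,\quad i=1,\dots,m,\qquad\quad \varphi_i(x)=0,\quad i=m+1,\dots,m+r. \tag{1.2}$$

The Euler-Lagrange conditions given for such problems by Mordukhovich [14, Theorems 6.1 and 7.1] involve multipliers $\lambda_i\ge0$, not all zero, and an adjoint arc satisfying the *transversality inclusion*

$$-p(b)\in\sum_{i=0}^{m+r}\lambda_iS_i,\qquad S_i:=\begin{cases}\partial\varphi_i(\bar x),& i\le m,\\ \partial\varphi_i(\bar x)\cup\partial(-\varphi_i)(\bar x),& i>m,\end{cases} \tag{1.3}$$

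where $\bar x$ is the optimal endpoint and $\partial$ is the limiting subdifferential. A main point of [14] is that no finite codimension hypothesis is imposed on $\Omega$. However, the conditions say nothing if they hold with $\lambda_0=0$ and $p\equiv0$. We call the absence of such multipliers the *separated qualification condition*, and we ask:

*Does this condition force the target to have codimension $r$? Does (1.3) thereby hold in situations where transversality in terms of the limiting normal cone fails?*

Under the stronger qualification formulated with Clarke's convex generalized gradients, the equalities in $\mathbb R^n$ can be handled by his inverse function theorem [5]; see [8] for the sets described by one such inequality. The separated condition also admits singular targets such as $|x_1|=|x_2|$. It is known to imply metric regularity of (1.2) and sequential normal compactness of $\Omega$, a qualitative form of finite codimension [15, Theorems 4.18 and 3.86].

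These two properties do not determine the codimension. Globally metrically regular Lipschitzian mappings are the Lipschitz quotients of [2], whose level sets for $r=1$ are studied in [16]. Csörnyei [7] constructed one from $\mathbb R^3$ onto $\mathbb R^2$ that vanishes on a plane. In the other direction, the Hopf map cuts out a single point of $\mathbb R^4$ by three equations; cf. [13, §11].

The second question concerns necessary conditions proved by topological arguments, where the reachable set is approximated by a *tent* [3, 11]. Such arguments work with convex-valued subdifferentials and derivate containers [12, 18]. Using an example of Bressan [4], Sussmann [17] showed that the resulting maximum principles become false if transversality is stated with the Clarke or limiting normal cone.

In this paper we answer the first question affirmatively for *arbitrary Lipschitzian data* wherever the target has a flat tangent, and on an open dense part of the target for directionally differentiable data. We answer the second affirmatively under the tangential hypothesis (T) of Section 6. To our knowledge these results are new even in finite dimensions. Fractal targets without flat tangents are not covered.

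Section 2 introduces the qualification condition, and Section 3 reduces it to finite dimensions. Section 4 contains the central argument, which concerns equations whose zero set is a subspace. Section 5 gives the results on targets, Section 6 establishes (1.3) for tents, and Section 7 derives the maximum principle.

We write $\widehat\partial\varphi(x)$ for the Fréchet subdifferential. Thus $\partial\varphi(\bar x)$ consists of the weak limits of sequences $x_k^*\in\widehat\partial\varphi(x_k)$ with $x_k\to\bar x$. Sets converge in the Painlevé-Kuratowski sense, $\alpha^+:=\max\{\alpha,0\}$, and $\Phi:=(\varphi_{m+1},\dots,\varphi_{m+r})$. Finite-dimensional spaces carry a Euclidean norm $|\cdot|$ and are identified with their duals.

## 2 Qualification of Endpoint Constraints

Our *standing assumptions* are:

**(H1)** The space $X$ is reflexive.

**(H2)** The functions $\varphi_0,\dots,\varphi_{m+r}$ are Lipschitz continuous around $\bar x\in\Omega$.

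All our statements are local. We therefore take the $\varphi_i$ to be globally Lipschitzian, and we discard the inequalities that are inactive at $\bar x$, assigning them zero multipliers.

**Definition 2.1 (separated qualification condition).** *Finitely many sets $\Sigma_i$ are* POSITIVELY INDEPENDENT *if $\sum\lambda_i\xi_i\ne0$ whenever $\xi_i\in\Sigma_i$ and the numbers $\lambda_i\ge0$ are not all zero. Condition* (SQ) *holds at $\bar x$ if $S_1,\dots,S_{m+r}$ are positively independent.*

For compact sets in finite dimensions, positive independence means that

$$\Big|\sum\lambda_i\xi_i\Big|\ge c\sum\lambda_i\quad\text{for all }\ \xi_i\in\Sigma_i,\ \lambda_i\ge0, \tag{2.1}$$

with some $c>0$. It therefore passes to small closed neighborhoods of the sets.

The equation $|x_1|-|x_2|=0$ satisfies (SQ) at the origin. Its set $S_1$ is the boundary of $[-1,1]^2$, while its Clarke gradient is the whole square. For complementarity constraints $\min\{G_i,H_i\}=0$ with smooth data, (SQ) is the usual absence of abnormal M-multipliers.

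By the sum rule, (SQ) implies the *joint condition*

$$0\notin\partial\langle\lambda,\Phi\rangle(\bar x)\quad\text{for all }\lambda\in\mathbb R^r\setminus\{0\}, \tag{2.2}$$

which in finite dimensions characterizes metric regularity of $\Phi$ [15, Theorems 1.90 and 4.18].

**Example 2.2 (the joint condition does not count equations).** Define $D\colon\mathbb C\to\mathbb C$ and $H\colon\mathbb C^2\to\mathbb R\times\mathbb C$ by

$$D(z):=\frac{z^2}{|z|},\qquad H(z,w):=\frac{(|z|^2-|w|^2,\ 2z\bar w)}{|(z,w)|},$$

with value zero at the origin. Both are Lipschitzian, positively homogeneous, norm-preserving surjections. Off the origin their derivatives have singular values $1,2$ and $1,2,2$, respectively. Hence all Fréchet subgradients of $\langle\lambda,D\rangle$ and $\langle\lambda,H\rangle$, including any at the origin, have norm at least $|\lambda|$. So (2.2) holds for both mappings. Yet $H^{-1}(0)$ has codimension four, and $D$ is not injective near zero.

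## 3 Generalized Differentiation along Subspaces

We use the finite-dimensional sum and chain rules and two facts about a Lipschitzian function $\varphi$ on $X$. First, $\partial\varphi(\bar x)$ is nonempty and weakly compact [15, Theorem 3.59]. Second, if $\psi$ is lower semicontinuous and $\varepsilon>0$, then each element of $\widehat\partial(\varphi+\psi)(x)$ is within $\varepsilon$ of $\widehat\partial\varphi(x_1)+\widehat\partial\psi(x_2)$ for some $x_1,x_2$ within $\varepsilon$ of $x$. This is the fuzzy sum rule [15, Theorem 2.33].

For a compact subset $\Sigma$ of a finite-dimensional space $E$, let $\mathcal L(\Sigma)$ be the class of Lipschitzian functions $g\colon E\to\mathbb R$ with $\widehat\partial g(x)\subset\Sigma$, and hence $\partial g(x)\subset\Sigma$, for all $x$. This class is invariant under translations, addition of constants, and the rescalings $g(t\,\cdot)/t$ with $t>0$. The next lemma is a standard stability argument for viscosity solutions [6].

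**Lemma 3.1 (limits and infima).** *The class $\mathcal L(\Sigma)$ is closed under locally uniform limits and under finite-valued infima of arbitrary families. For limits, it suffices that the subgradient inclusions hold on balls exhausting $E$.*

**Proof.** Let $g_k\to g$ and $\xi\in\widehat\partial g(x)$. Choose $\chi\in C^1$ with $\nabla\chi(x)=\xi$ such that $g-\chi$ has a strict local minimum at $x$. Then $g_k-\chi$ has local minimizers $x_k\to x$, and $\nabla\chi(x_k)\in\Sigma$. Thus $\xi\in\Sigma$.

A Fréchet subgradient of a finite minimum is a Fréchet subgradient of an active function. Since the class is equi-Lipschitzian, any finite-valued infimum is a locally uniform limit of finite minima. △

For a finite-dimensional subspace $E\subset X$, let $\widehat\partial_E\varphi(x)$ be the Fréchet subdifferential at zero of $E\ni e\mapsto\varphi(x+e)$. We say that (1.2) is *qualified along $E$* on an open set $O$ if there are positively independent compact sets $\Sigma_i\subset E$ such that, for all $x\in O$,

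$$\widehat\partial_E\varphi_i(x)\subset\Sigma_i\ \text{ for all } i,\qquad \widehat\partial_E(-\varphi_i)(x)\subset\Sigma_i\ \text{ for } i>m.$$

**Lemma 3.2 (reduction to finite dimensions).** *If the restrictions $S_i|_E$ are positively independent, then (1.2) is qualified along $E$ near $\bar x$. If* (SQ) *holds, there are a finite-dimensional subspace $E_0$ and an open neighborhood $O$ of $\bar x$ such that (1.2) is qualified on $O$ along every finite-dimensional $E\supset E_0$.*

**Proof.** Let $x_k\to\bar x$ and $\widehat\partial_E\varphi(x_k)\ni\xi_k\to\xi$. Apply the fuzzy sum rule to $\varphi$ and the indicator function of $x_k+E$. It gives $x_k'\to\bar x$ and $x_k^*\in\widehat\partial\varphi(x_k')$ with $x_k^*|_E\to\xi$. Passing to a weakly convergent subsequence shows that $\xi\in\partial\varphi(\bar x)|_E$. Hence small closed neighborhoods of the sets $S_i|_E$ can serve as the $\Sigma_i$.

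Under (SQ), the convex combinations $\sum\lambda_i\xi_i$ with $\xi_i\in S_i$ form a weakly compact set omitting zero. This set misses a weak neighborhood of zero, and so it misses the annihilator of some finite-dimensional $E_0$. The first part provides $O$ and $\Sigma_i$ for $E_0$. For $E\supset E_0$, use the functionals on $E$ whose norms are bounded by the Lipschitz constant and whose restrictions to $E_0$ lie in $\Sigma_i$. △

Denote the residual of the constraints by

$$\rho(x):=\Big[\sum_{i=1}^m\big(\varphi_i(x)^+\big)^2+|\Phi(x)|^2\Big]^{1/2}.$$

**Lemma 3.3 (error bound and blow-ups).** *Let (1.2) be qualified along $E$ on $O$, with the constant $c$ in (2.1).*

(i) *If $x+e\in O$ for all $e\in E$ with $|e|\le2\rho(x)/c$, then one such $e$ satisfies $x+e\in\Omega$. The solutions at which all inequalities are strict are dense in $\Omega\cap O$.*

(ii) *Let $z_k\in\Omega$, $z_k\to z\in O$, and $t_k\downarrow0$. Along a subsequence, each $\varphi_i(z_k+t_k\,\cdot)/t_k$ converges locally uniformly on $E$ to a finite function or, for an inequality, possibly to $-\infty$. The finite limits form a system qualified along $E$ on all of $E$. Its solution set is*

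$$\{e\in E\mid \operatorname{dist}(z_k+t_ke;\Omega)=o(t_k)\}.$$

**Proof.** (i) Minimize $\rho(x+e)+(c/2)|e|$ over $E$. A minimizer satisfies $|e|\le2\rho(x)/c$. If $\rho(x+e)>0$, the sum and chain rules give $\xi_i\in\Sigma_i$ and $\lambda_i\ge0$ with $\sum\lambda_i^2=1$ and $|\sum\lambda_i\xi_i|\le c/2$. This contradicts (2.1). To get the density assertion, add a small positive constant to each inequality function.

(ii) Convergence follows from the Arzelà-Ascoli theorem, and qualification from Lemma 3.1. A point $e$ solves the limit system exactly when $\rho(z_k+t_ke)=o(t_k)$. By (i) and Lipschitz continuity, this is equivalent to the distance condition. △

## 4 Equations with a Flat Zero Set

The separated condition survives the translation of one function while the others stay fixed. We use this freedom to replace each of the functions $\pm g_j$ below by a superadditive minorant. At large scales the minorants become concave, and two counting arguments for convex sets apply.

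One is Bárány's colorful Carathéodory theorem [1]: *if each of $d+1$ subsets of $\mathbb R^d$ contains zero in its convex hull, then so does some set formed by one point from each.* The other is the standard nerve argument [10, §4.G], which we write out.

**Theorem 4.1 (codimension and degree of flat zero sets).** *Let $\Sigma_1,\dots,\Sigma_r$ be positively independent compact subsets of a finite-dimensional space $E$, and let $\pm g_j\in\mathcal L(\Sigma_j)$. Suppose that the zero set of $g=(g_1,\dots,g_r)$ is a linear subspace $M$. Then $V:=M^\perp$ has dimension $r$. If $r\ge1$, the Brouwer degree at zero of $g|_V$ on any ball centered at the origin is $\pm1$.*

**Proof.** The case $r=0$ is trivial. Let $r\ge1$, let $\ell$ be a common Lipschitz constant for the classes $\mathcal L(\Sigma_j)$, and take $c$ from (2.1). Call a family of functions $\gamma_{j,\sigma}$, with $1\le j\le r$ and $\sigma=\pm1$, *admissible* if:

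(a) $\gamma_{j,\sigma}\in\mathcal L(\Sigma_j)$, $\ \gamma_{j,\sigma}\le\sigma g_j$, and $\gamma_{j,\sigma}=0$ on $M$;

(b) at each point outside $M$, some $\gamma_{j,\sigma}$ is positive.

The family $\sigma g_j$ is admissible. Condition (a) implies

$$\gamma_{j,1}+\gamma_{j,-1}\le0. \tag{4.1}$$

**Step 1.** *Any member of an admissible family can be replaced by a superadditive function invariant under translations by $M$, without losing admissibility.*

By symmetry, consider $\gamma:=\gamma_{r,1}$. Put

$$h_j:=\max\{\gamma_{j,1},\gamma_{j,-1},0\},\qquad C:=\{h_1=\dots=h_{r-1}=0\},\qquad A:=\{x\in C\mid\gamma(x)>0\}.$$

If $x\in C$ and $\gamma(x)=0$, then $x\in M$ by (4.1) and (b). Hence $A\cup M=\{x\in C\mid\gamma(x)\ge0\}$ is closed.

Fix $y\in A$ and $q\in E$. The function

$$J(u):=\gamma(q+u)+\tfrac c2|u-y|$$

attains its minimum on $A\cup M$, since $\gamma(q+u)\ge-\ell|q|$ there. Let $\bar u$ be a minimizer. We claim that $\bar u\in M$.

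Otherwise $\bar u$ lies in the relatively open subset $A$ of $C$, so it is a local minimizer of $J$ on $C$. The penalized functions

$$J(u)+|u-\bar u|^2+k\sum_{j<r}h_j(u)^2$$

then have unconstrained local minimizers $u_k\to\bar u$. Where $h_j>0$, it coincides locally with one of the $\gamma_{j,\sigma}$, by (4.1). Where $h_j=0$, its square has strict derivative zero. Thus $\partial(h_j^2)(u)\subset2h_j(u)\Sigma_j$ for all $u$. The sum rule gives $\xi_j\in\Sigma_j$ with

$$\Big|\xi_r+\sum_{j<r}2k\,h_j(u_k)\xi_j\Big|\le\tfrac c2+2|u_k-\bar u|.$$

For large $k$ this contradicts (2.1), which proves the claim.

Define $\psi(q):=\inf_{u\in M}\gamma(q+u)$. This function is finite because $\gamma$ vanishes on $M$. It is $M$-invariant, belongs to $\mathcal L(\Sigma_r)$, and has $\psi(0)=0$. The inequality $J(y)\ge J(\bar u)$ gives

$$\gamma(q+y)\ge\psi(q)+\tfrac c2\operatorname{dist}(y;M).$$

Replace $q$ by $q+u$ and take the infimum over $u\in M$ to obtain

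$$\psi(q+y)-\psi(q)\ge\tfrac c2\operatorname{dist}(y;M)\quad\text{for all }q\in E,\ y\in A. \tag{4.2}$$

Now set

$$\widetilde\gamma(x):=\inf_{q\in E}\big[\psi(q+x)-\psi(q)\big].$$

This function is finite, superadditive, and $M$-invariant, and it vanishes on $M$. It belongs to $\mathcal L(\Sigma_r)$ by Lemma 3.1, and $\widetilde\gamma\le\psi\le\gamma$. So (a) is preserved. Every point at which $\gamma$ was the only positive member lies in $A$, where $\widetilde\gamma>0$ by (4.2). So (b) is preserved as well.

**Step 2.** *Passage to concave functions.*

After $2r$ replacements, all the $\gamma_{j,\sigma}$ are superadditive and $M$-invariant. The sequences $2^{-k}\gamma_{j,\sigma}(2^kx)$ are then nondecreasing and converge locally uniformly to $M$-invariant functions $\omega_{j,\sigma}\in\mathcal L(\Sigma_j)$.

Each limit is continuous and superadditive and satisfies $\omega(2x)=2\omega(x)$. It is therefore concave and positively homogeneous. Moreover,

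$$\omega_{j,\sigma}\ge\gamma_{j,\sigma},\qquad\omega_{j,1}+\omega_{j,-1}\le0. \tag{4.3}$$

**Step 3.** *We have $r\le d:=\dim V$.*

Wherever $\omega_{j,\sigma}$ is differentiable, its gradient lies in $\Sigma_j\cap V$ and $\omega_{j,\sigma}(x)=\langle\nabla\omega_{j,\sigma}(x),x\rangle$. By density of these points and (4.3),

$$\min_{\xi\in\Sigma_j\cap V}\langle\xi,x\rangle\le\min_\sigma\omega_{j,\sigma}(x)\le0\quad\text{for all }x\in E.$$

Convex separation gives $0\in\operatorname{co}(\Sigma_j\cap V)$ for every $j$. If $r>d$, Bárány's theorem contradicts positive independence.

**Step 4.** *We have $d\le r$, and the degree is $\pm1$.*

The sets $U_{j,\sigma}:=\{x\in V\mid\omega_{j,\sigma}(x)>0\}$ are convex and omit zero. They cover $V\setminus\{0\}$, and $U_{j,1}\cap U_{j,-1}=\emptyset$. Label the vertex $\sigma e_j$ of the $\ell_1$ unit sphere of $\mathbb R^r$ by $U_{j,\sigma}$. Let $\mathcal N$ be the subcomplex formed by the faces $\tau$ whose labels have nonempty intersection $U_\tau$. Normalizing the vector with coordinates $(\omega_{j,1})^+-(\omega_{j,-1})^+$ gives a continuous mapping $G\colon V\setminus\{0\}\to\mathcal N$.

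Send the barycenter of each face $\tau$ to a point of $U_\tau$, and extend affinely over the barycentric subdivision. The resulting mapping $B$ takes the simplex of a chain $\tau_0\subset\dots\subset\tau_l$ into $U_{\tau_0}$. Each $G(x)$ lies in such a simplex with $\tau_l$ the smallest face containing $G(x)$. Both $x$ and $B(G(x))$ then belong to the convex set $U_{\tau_0}$.

It follows that $B\circ G$ is homotopic to the identity of $V\setminus\{0\}$, so $\widetilde H_{d-1}(\mathcal N)\ne0$. Since $\dim\mathcal N\le r-1$, we get $d\le r$, and thus $d=r$. A subcomplex of a sphere with nonzero top reduced homology is the whole sphere. Hence $G$ has degree $\pm1$.

Finally, there is $\delta>0$ such that each unit vector $x\in V$ has $\omega_{j,\sigma}(x)\ge\delta$ for some $(j,\sigma)$. For this pair, $\sigma G_j(x)>0$. For large $k$, uniformly in $x$, we also have

$$\sigma g_j(2^kx)\ge\gamma_{j,\sigma}(2^kx)>0.$$

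The linear homotopy between $G$ and $g(2^k\cdot)$ therefore omits zero on the unit sphere of $V$. Since $g|_V$ vanishes only at the origin, its degree is $\pm1$ on every ball centered there. △

## 5 Codimension of Targets

We begin with a result that needs no regularity of the data beyond (H2).

**Theorem 5.1 (codimension of flat tangents).** *Assume* (H1), (H2), *and* (SQ). *Then $\bar x$ has a neighborhood $O$ with the following property. If $z_k\in\Omega$, $z_k\to z\in O$, $t_k\downarrow0$, and the sets $(\Omega-z_k)/t_k$ converge to a linear subspace $M$, then $\operatorname{codim}M=r$.*

*In particular, wherever $\Omega\cap O$ is a $C^1$ submanifold, its codimension is $r$. If $X=\mathbb R^n$ and $\Omega$ is semialgebraic, then $\Omega\cap O$ has pure dimension $n-r$.*

**Proof.** Take $O$ and $E_0$ from Lemma 3.2, and let $E\supset E_0$ be finite-dimensional. Lemma 3.3(ii) gives a qualified system on $E$ with solution set $M\cap E$. By Lemma 3.3(i), it has a solution at which all inequalities are strict. Blowing up at that point removes the inequalities and leaves the solution set unchanged.

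Theorem 4.1 now gives $\dim E/(M\cap E)=r$. Since $E\supset E_0$ is arbitrary, $\operatorname{codim}M=r$. For the last assertions, use the tangent spaces of the manifold and the density of smooth points in a semialgebraic set. △

Thus, if a smooth target has codimension different from $r$, *every feasible arc* satisfies the conditions of [14, Theorems 6.1 and 7.1] with $\lambda_0=0$ and $p\equiv0$. No choice of Lipschitzian functions or additional inequalities describing that target can prevent this.

For directionally differentiable data, flat tangents occur automatically.

**Lemma 5.2 (density of flat points).** *Let $m=0$. Suppose that the system is qualified along $E$ on $O$ and that $\Phi$ is directionally differentiable on $O$. Then there is a dense set of points $z\in\Omega\cap O$ at which $g:=\Phi'(z;\cdot)|_E$ has a linear subspace as its zero set and*

$$\Phi(z'+te)/t\to g(e)\quad\text{as }\ \Omega\ni z'\to z,\ t\downarrow0, \tag{5.1}$$

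*uniformly on bounded subsets of $E$.*

**Proof.** Regard $Q_t(z):=\Phi(z+t\,\cdot)/t$ as a continuous function on the unit ball of $E$. It depends continuously on $z$ and converges uniformly as $t\downarrow0$. For each $l\in\mathbb N$, the relatively closed sets

$$Z_{k,l}:=\big\{z\in\Omega\cap O\ \big|\ \|Q_s(z)-Q_t(z)\|_\infty\le1/l\ \text{ for }0<s,t\le1/k\big\},\qquad k\in\mathbb N,$$

cover the Baire space $\Omega\cap O$. Hence $\bigcap_l\bigcup_k\operatorname{int}Z_{k,l}$ is dense. At its points, comparison with $Q_{1/k}$ proves (5.1) on the unit ball, and rescaling proves it on bounded sets.

Fix such a point and let $g(e)=0$. Lemma 3.3(i) gives $z_t=z+te+o(t)\in\Omega$. By (5.1),

$$g(e+h)=\lim_{t\downarrow0}\Phi(z_t+th)/t=g(h)\quad\text{for all }h\in E.$$

So the cone $g^{-1}(0)$ is closed under addition and, taking $h=-e$, under negation. △

**Theorem 5.3 (structure of targets).** *Assume* (H1), (H2), *and* (SQ), *and let $\Phi$ be directionally differentiable near $\bar x$. Then, in a neighborhood of $\bar x$, a relatively open dense subset of $\Omega$ is a Lipschitz manifold of codimension $r$. That is, it is locally the graph of a Lipschitzian mapping into an $r$-dimensional subspace, defined on an open subset of a closed complement.*

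**Proof.** Take $E=E_0$ and $O$ from Lemma 3.2. By the density assertion in Lemma 3.3(i), we may suppose that $m=0$. It suffices to find a graph representation near each point $z$ provided by Lemma 5.2. Write $E=M\oplus V$ orthogonally, where $M=g^{-1}(0)$. Theorem 4.1 gives $\dim V=r$.

Since $g$ has no zero on the unit sphere of $V$, (5.1) shows that each coset of $V$ contains at most one point of $\Omega$ near $z$. We claim that, for a constant $\kappa$ and all $x$ near $z$,

$$x+v\in\Omega\quad\text{for some }v\in V\text{ with }|v|\le\kappa|\Phi(x)|. \tag{5.2}$$

Minimize $2|e_M|+|e_V|$ over those $e=e_M+e_V\in M\oplus V$ for which $x+e\in\Omega$. By Lemma 3.3(i), the minimum is attained and is at most $6|\Phi(x)|/c$.

Suppose that $e_M\ne0$ at a minimizer. Since $g(-e_M)=0$, (5.1) shows that $|\Phi(x+e_V)|/|e_M|$ is arbitrarily small when $x$ is close to $z$. Lemma 3.3(i) then gives $e'\in E$ with $x+e_V+e'\in\Omega$ and $|e'|\le|e_M|/2$. The value at $e_V+e'$ is at most

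$$|e_V|+3|e'|<|e_V|+2|e_M|,$$

a contradiction. This proves (5.2).

Let $Y$ be a closed complement of $V$ in $X$. For each small $y\in Y$, there is now a unique small $v(y)\in V$ with $z+y+v(y)\in\Omega$. Applying (5.2) at $z+y'+v(y)$ shows that $v(\cdot)$ is Lipschitzian. △

For the classical fixed endpoint problem, the conclusion is stronger and holds for all Lipschitzian data. It resembles the theorem of Dontchev and Rockafellar [9] that metric regularity implies strong regularity for polyhedral variational inequalities.

**Corollary 5.4 (point targets).** *Under* (H1), (H2), *and* (SQ), *the following are equivalent:*

(a) *$\bar x$ is an isolated point of $\Omega$;*

(b) *$\dim X=r$;*

(c) *$\Phi$ is a bi-Lipschitz homeomorphism between neighborhoods of $\bar x$ and of $0\in\mathbb R^r$.*

**Proof.** Theorem 5.1 with $M=\{0\}$ gives (a)⇒(b), and (c)⇒(a) is clear.

Assume (b). For $i>m$, let $G_i$ be the set of limits of gradients of $\varphi_i$ at points tending to $\bar x$. Since $\pm G_i\subset S_i$, any selection $\xi_i\in G_i$ is a basis. Fix all the $\xi_j$ except $\xi_i$, and let $e$ span their common kernel. By (SQ), no element of $S_i$ annihilates $e$.

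Lemma 3.2, applied to $\varphi_i$ alone along $\mathbb Re$, shows that $\varphi_i$ has no local extrema on lines parallel to $e$ within a small ball around $\bar x$. Hence $\varphi_i(x+te)-\varphi_i(x)$ never vanishes on the convex set of pairs $(x,t)$ with $t>0$ and both points in the ball. Its sign is therefore constant, and so is the sign of $\langle\xi,e\rangle$ for $\xi\in G_i$.

Changing one row at a time, we see that $\det(\xi_{m+1},\dots,\xi_{m+r})$ has constant nonzero sign on $\prod G_i$. By multilinearity the same holds on $\prod\operatorname{co}G_i$, which contains Clarke's generalized Jacobian of $\Phi$ at $\bar x$. Its nonsingularity gives (c) by [5, Theorem 7.1.1]. △

## 6 Transversality for Tents

We use the following version of Boltyanskii's tents [3], which goes back to the derived sets of Hestenes [11].

**Definition 6.1 (tents).** *A convex cone $K\subset X$ is a* TENT *of $R\subset X$ at $\bar x$ if, for any $k_1,\dots,k_N\in K$, there is a continuous mapping $\Gamma$ from a neighborhood of zero in $\mathbb R^N_+$ into $R$ such that*

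$$\Gamma(\alpha)=\bar x+\sum_j\alpha_jk_j+o(|\alpha|).$$

The error term here is merely continuous, so metric regularity is not enough to solve the perturbed constraints. We use instead the degree from Theorem 4.1. To find a flat zero, we assume:

**(T)** At least one of the following holds.

(T1) The directional derivative $\Phi'(\bar x;\cdot)$ exists and is itself directionally differentiable on $X$.

(T2) For some $t_k\downarrow0$, the sets $(\Phi^{-1}(0)-\bar x)/t_k$ converge to a set $T$ that is a finite union of closed convex sets or, when $\dim X<\infty$, is semialgebraic.

Condition (T1) holds for differences of continuous convex functions and, in finite dimensions, for piecewise smooth or semialgebraic Lipschitzian functions. Condition (T2) concerns only the zero set. The cost and the inequality functions are not restricted, and (SQ) is not assumed.

**Theorem 6.2 (separated transversality for tents).** *Assume* (H1), (H2), *and* (T). *Let $\bar x$ be a local minimizer of $\varphi_0$ on $R\cap\Omega$, and let $K$ be a tent of $R$ at $\bar x$. Then there are $\lambda_0,\dots,\lambda_{m+r}\ge0$, not all zero, and $p\in X^*$ such that*

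$$-p\in\sum_{i=0}^{m+r}\lambda_iS_i,\qquad\langle p,k\rangle\le0\ \text{ for all }k\in K.$$

**Proof.** Normalize $\varphi_0(\bar x)=0$, and suppose that the conclusion fails. The convex combinations $\sum_{i\ge0}\lambda_i\xi_i$ with $\xi_i\in S_i$ form a weakly compact set, and each is negative on some element of $K$. By compactness, finitely many elements $k_1,\dots,k_N$ suffice. Let $E$ be their span and $K_0$ the convex cone they generate.

If $K_0\ne E$, write $K_0=\{e\in E\mid\max_l\langle\nu_l,e\rangle\le0\}$ with finitely many $\nu_l\ne0$. Since $K_0$ has interior in $E$, we have $0\notin\operatorname{co}\{\nu_l\}$. By the choice of the $k_j$, the sets

$$S_0|_E,\ \dots,\ S_{m+r}|_E,\ \operatorname{co}\{\nu_l\}$$

are positively independent. If $K_0=E$, omit the last set and the corresponding inequality below.

Extend the $\nu_l$ to $X$, and add to (1.2) the inequalities $\varphi_0(x)\le0$ and $\max_l\langle\nu_l,x-\bar x\rangle\le0$. By Lemma 3.2, the enlarged system is qualified along $E$ near $\bar x$. Blow it up at $\bar x$, using the sequence in (T2) if that alternative is assumed. Denote the limits of $\varphi_i(\bar x+t_k\,\cdot)/t_k$ by $g_i$, and put $g:=(g_{m+1},\dots,g_{m+r})$. By Lemma 3.3(i), $g^{-1}(0)$ meets the open set

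$$W:=\{e\in\operatorname{int}K_0\mid g_i(e)<0,\ i=0,\dots,m\}.$$

We claim that, at some $e\in W\cap g^{-1}(0)$, a blow-up $\lim_n g(e+s_n\,\cdot)/s_n$ with $s_n\downarrow0$ has a linear subspace $M$ as its zero set. Under (T1), this is Lemma 5.2 applied to $g$ on $E$.

Under (T2), Lemma 3.3(ii) applied to the equalities gives $g^{-1}(0)=T\cap E$. This set is a $C^1$ manifold near some of its points in $W$. For semialgebraic sets this is standard. For a finite union of convex sets, take a generic relative interior point of a piece of largest dimension meeting $W$. A second application of Lemma 3.3(ii) proves the claim.

Put $V:=M^\perp$ and $\Delta:=\{e+v\mid v\in V,\ |v|\le s_n\}$. Suppose first that $r\ge1$. For large $n$, Theorem 4.1 shows that $\Delta$ is an $r$-dimensional disc in $W$, that $g$ omits zero on its boundary, and that $g|_\Delta$ has nonzero degree. If $r=0$, simply take $\Delta=\{e\}$.

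Since $e\in\operatorname{int}K_0$, it is a combination of the $k_j$ with strictly positive coefficients. For large $n$ there is therefore an affine mapping $\alpha\colon\Delta\to\mathbb R^N_+$ with $\sum_j\alpha_j(u)k_j=u$. Fix such an $n$. The continuous mappings $x_k(u):=\Gamma(t_k\alpha(u))$ take values in $R$ and satisfy $x_k(u)=\bar x+t_ku+o(t_k)$ uniformly on $\Delta$. Hence

$$\varphi_i(x_k(\cdot))/t_k\to g_i\quad\text{uniformly on }\Delta,\qquad i=0,\dots,m+r.$$

By stability of the degree, for large $k$ there is $u_k\in\Delta$ with $\Phi(x_k(u_k))=0$. Since $\Delta\subset W$ is compact, also $\varphi_i(x_k(u_k))<0$ for $i=0,\dots,m$. These points of $R\cap\Omega$ tend to $\bar x$ and have negative cost, contradicting optimality. △

## 7 Maximum Condition with Differentiability along One Arc

Consider $(P)$ with $F(x)=f(x,U)$, where $U$ is a separable metric space. Let $\widehat x(\cdot)$ be an *intermediate local minimizer* in the sense of [14], so that it is optimal among the feasible arcs in a $W^{1,q}$-neighborhood for some $q\in[1,\infty)$. Suppose that it is generated by a measurable control $\widehat u(\cdot)$, and put $\bar x:=\widehat x(b)$.

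**Theorem 7.1 (maximum principle with separated transversality).** *Assume* (H1), (H2), *and* (T), *with $X$ separable. For $x$ in a neighborhood of $\widehat x([a,b])$, let $f$ be continuous, bounded, and Lipschitzian in $x$ uniformly in $u$. Suppose that for a.e. $t$ the mapping $f(\cdot,\widehat u(t))$ has a Fréchet derivative $A(t)$ at $\widehat x(t)$.*

*Then there are $\lambda_i\ge0$, not all zero, and an absolutely continuous arc $p\colon[a,b]\to X^*$ satisfying (1.3) and*

$$\dot p(t)=-A(t)^*p(t),\qquad\langle p(t),\dot{\widehat x}(t)\rangle=\max_{v\in F(\widehat x(t))}\langle p(t),v\rangle\quad\text{a.e.}$$

**Proof.** We use the classical needle variations. The family $A(\cdot)$ is bounded, and $A(\cdot)h$ is measurable for each $h$. Let $Y(t,s)$ be its evolution operator. Let $R$ be the set of endpoints of solutions to (1.1) in the neighborhood defining optimality. Let $K$ be the convex cone generated by

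$$Y(b,\tau)\big[f(\widehat x(\tau),u)-\dot{\widehat x}(\tau)\big],$$

where $u\in U$ and $\tau\in(a,b)$ is a Lebesgue point of $\dot{\widehat x}$.

Given finitely many pairs $(\tau_j,u_j)$, replace $\widehat u$ by $u_j$ on intervals of lengths $\alpha_j$ placed to the right of $\tau_j$, consecutively when times coincide. Denote the resulting control and trajectory by $u_\alpha$ and $x_\alpha$. By Gronwall's lemma, $x_\alpha$ depends continuously on $\alpha$, and $y:=x_\alpha-\widehat x$ is $O(|\alpha|)$ in $W^{1,1}$. Since the velocities are bounded, $x_\alpha(b)\in R$ for small $\alpha$. Moreover,

$$\dot y=A(t)y+\big[f(\widehat x,u_\alpha)-\dot{\widehat x}\big]+\zeta_\alpha,\qquad\int_a^b\|\zeta_\alpha\|\,dt=o(|\alpha|).$$

Off the intervals, the remainder estimate follows from differentiability and dominated convergence. On them, $\zeta_\alpha=O(|\alpha|)$ on a set of measure $O(|\alpha|)$. Variation of constants gives the expansion in Definition 6.1 for generators of $K$, and hence for their nonnegative combinations. So $K$ is a tent of $R$.

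Take $p$ from Theorem 6.2 and set $p(t):=Y(b,t)^*p$. This arc solves the adjoint equation and satisfies (1.3). The inequality $\langle p,k\rangle\le0$ on the generators of $K$ is the maximum condition. △

The separation of the equalities in (1.3) is essential here. The following example shows the Bressan-Sussmann phenomenon [4, 17] under the hypotheses of Theorem 7.1.

**Example 7.2 (failure of joint and normal cone transversality).** With $D$ and $H$ from Example 2.2, let

$$\Theta:=(H\times\mathrm{id}_{\mathbb R})\circ(D\times\mathrm{id}_{\mathbb R^3})\colon\mathbb R^5\to\mathbb R^4.$$

This mapping is Lipschitzian, semialgebraic, positively homogeneous, and norm-preserving. It is metrically regular, since products and compositions preserve that property.

Its restriction $S^4\to S^3$ factors through a self-map of $S^4$ of degree two. Since $\pi_4(S^3)=\mathbb Z/2$ [10], this restriction is null-homotopic. It therefore has a nowhere zero continuous extension to a hemisphere of $S^5$, which can be made Lipschitzian by approximation. Extending homogeneously, we obtain a Lipschitzian mapping $\Psi\colon\mathbb R_+\times\mathbb R^5\to\mathbb R^4$ that vanishes only at the origin and has $\Psi(0,\cdot)=\Theta$.

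On $[0,2]$, with zero initial state and controls $|u|\le1$ in $\mathbb R^6$, consider

$$\dot\theta=1,\qquad(\dot s,\dot y)=(1-\theta)^+u,\qquad\dot v=2(\theta-1)^+\big[\Theta(s)-\Psi(y^2,s)\big].$$

Minimize $y(2)$ subject to the endpoint constraint $\Phi:=\Theta(s)-v=0$.

The pair $(s,y)$ is constant on $[1,2]$, so feasibility means $\Psi(y(2)^2,s(2))=0$ and forces $y(2)=0$. Thus $\widehat u=0$ is globally optimal. The bracket is $O(y^2)$, so $A(t)=0$, and Theorem 7.1 applies. The adjoint arc is constant, and the maximum condition gives $p_s=0$ and $p_y=0$.

Suppose now that

$$-p\in\lambda_0\nabla\varphi_0+\partial\langle\lambda,\Phi\rangle(\bar x).$$

The $y$-component gives $\lambda_0=0$. The $s$-component gives $0\in\partial\langle\lambda,\Theta\rangle(0)$, so $\lambda=0$ by (2.2). Hence $p=0$, and all multipliers vanish. Since $\Omega$ is a Lipschitz graph, its limiting normal cone at $\bar x$ is $\bigcup_\lambda\partial\langle\lambda,\Phi\rangle(\bar x)$. Normal cone transversality therefore fails too.

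We do not know whether (T) can be removed from Theorems 6.2 and 7.1. Nor do we know whether, under (SQ), a target in $\mathbb R^n$ with no flat tangents must have topological dimension $n-r$.
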